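\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newproof{proof}{Proof}

\newcommand{\B}{{\cal B}^{[2]}}
\newcommand{\E}{{\cal E}}
\newcommand{\T}{{\cal T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Graph Isomorphism Needs QAP-Polytope Facets of Linear Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The QAP-polytope $\B$ is the convex hull of the matrices $xx^T$, where $x$ is a vectorized $n\times n$ permutation matrix. Two graphs are isomorphic exactly when a certain face of $\B$ is non-empty, and Aurora and Mehta proposed to test this using facets. Their general inequality, which covers the known families of facets, says that $f(f-1)\geq 0$ for every affine function $f$ with integer coefficients. It is the first level of a hierarchy that ends at $\B$: an inequality of \emph{rank} $r$ applies a quadratic that is non-negative on $\Z^r$ to $r$ such functions. We show that rank $1$ already distinguishes the Cai-F\"urer-Immerman graphs, on which the Lasserre hierarchy needs linearly many levels. Our main result is that graph isomorphism nevertheless needs rank $\Omega(n)$. This remains true if the affine functions are replaced by integer polynomials of any fixed degree and $\Omega(n)$ Lasserre levels are added. It follows that branch-and-cut with all these inequalities needs $2^{\Omega(n)}$ nodes.
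\end{abstract}

\maketitle

\section{Introduction}

For a permutation $\sigma\in S_n$ with matrix $P_\sigma$, let $P^{[2]}_\sigma$ be the $n^2\times n^2$ matrix with entries $(P_\sigma)_{ij}(P_\sigma)_{i'j'}$. The convex hull $\B$ of these matrices is known as the second-order Birkhoff polytope, or the QAP-polytope. Given graphs $G$ and $H$ on $n$ vertices, call the entry $(ij,i'j')$ \emph{forbidden} if $i\mapsto j$, $i'\mapsto j'$ is not a partial isomorphism. The graphs are isomorphic if and only if some point of $\B$ vanishes on all forbidden entries.

Aurora and Mehta \cite{AM} showed that their facets of $\B$, and the earlier ones of J\"unger and Kaibel \cite{JK}, are all linearizations of
\begin{equation}\label{gen}
f(f-1)\geq 0,\qquad f=\sum_{ij}n_{ij}x_{ij}-\beta+1,
\end{equation}
with $n_{ij},\beta\in\Z$. So are the facets found later in \cite{AT}. They also proved that other facets exist. In \cite{AM2,AM3} they developed an approach to graph isomorphism in which facets cut away the feasible region of a relaxation when the graphs are not isomorphic. Isomorphism involves only special faces of $\B$, so a small part of the linear description might be enough for it. Is (\ref{gen}) enough? If not, how complicated are the facets that are needed?

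The standard hard instances do not answer this: we will see that one instance of (\ref{gen}) distinguishes the Cai-F\"urer-Immerman graphs. We will define the rank of an inequality so that (\ref{gen}) has rank $1$ and every facet has rank at most $n^2$. We will then construct non-isomorphic graphs for which one solution of $\Omega(n)$ Lasserre levels satisfies all inequalities of rank up to a constant times $n$, whatever their support and coefficients. The construction also handles the analogous inequalities in which $f$ has any fixed degree (Theorem \ref{main}).

\section{A Hierarchy of Inequalities for $\B$}

\subsection{The Relaxation}

The \emph{axioms} of the pair $(G,H)$ are the polynomials
\[
x_{ij}^2-x_{ij},\qquad \sum_j x_{ij}-1,\qquad \sum_i x_{ij}-1,
\]
and $x_{ij}x_{i'j'}$ for each forbidden entry. For coloured graphs, $x_{ij}$ is also an axiom whenever $i$ and $j$ differ in colour. A \emph{pseudo-expectation of level} $\ell$ is a linear functional $\E$ on real polynomials of degree at most $2\ell$ such that $\E[1]=1$, $\E$ vanishes on multiples of the axioms, and $\E[f^2]\geq0$ whenever $\deg f\leq \ell$. These are the solutions of the $\ell$-th Lasserre relaxation. We write $f\equiv g$ if $\E[(f-g)^2]=0$.

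The matrix $Y_{ij,i'j'}=\E[x_{ij}x_{i'j'}]$ vanishes on the forbidden entries. It is feasible for the semidefinite program of \cite{AM} and satisfies the equations which, as shown there, define the affine plane of $\B$.

\subsection{Rank and Degree}

Let $Q$ be a real polynomial of degree at most $2$ that is non-negative on $\Z^r$, and let $f_1,\dots,f_r\in\Z[x]$ have degree at most $k$. We call
\begin{equation}\label{rank}
\E[Q(f_1,\dots,f_r)]\geq 0
\end{equation}
an inequality of \emph{rank} $r$ and \emph{degree} $k$. For $k=1$ it is a linear inequality in $Y$ that is valid for $\B$. Inequality (\ref{gen}) has rank $1$ and degree $1$. It is the counterpart of the hypermetric inequalities \cite{DL}, and the cone of all such $Q$ was studied by Erdahl \cite{E}. The rank of a facet is the least rank of an inequality of degree $1$ that defines it.

\begin{observation}\label{complete}
Every facet of $\B$ has rank at most $n^2$. If $G$ and $H$ are non-isomorphic and have colour classes of size at most $c$, then some inequality of degree $1$ and rank $cn$ is violated by every pseudo-expectation.
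\end{observation}

\begin{proof}
Let $P$ be a quadratic that is non-negative on permutation matrices. Let $R$ be the sum of all $x_{ij}^2-x_{ij}$ and of the squares of the row and column axioms. Then $R=0$ on permutation matrices, $R\geq1$ at all other integer points, and the quadratic part of $R$ is positive definite. So $P+\lambda R\geq 0$ on $\Z^{n^2}$ for large $\lambda$, while the linearization of $R$ vanishes on the affine plane. For the second claim let $P$ be the sum of the forbidden products minus $1$, and in $P+\lambda R$ set to zero the variables that do not respect colours. $\Box$
\end{proof}

\subsection{The Strength of Rank One}

Take a connected cubic graph and $b_v\in\{0,1\}$ for each vertex $v$. The Cai-F\"urer-Immerman graph \cite{CFI} has a colour class $\{e^0,e^1\}$ for each edge $e$. For each $v$ it has a colour class consisting of the $0/1$ vectors $a$, indexed by the edges at $v$, whose weight $|a|$ has parity $b_v$. The vertex $a$ is adjacent to each $e^{a_e}$. Let $G$ have $b=0$ and let $H$ have $b_v=1$ for exactly one $v$.

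\begin{lemma}\label{cfi}
For this pair there is an instance of (\ref{gen}) that every pseudo-expectation violates.
\end{lemma}

\begin{proof}
Let $y_e$ be the variable for $e^0\mapsto e^1$, and let $x_{v,a}$ be the variable for mapping the zero vector at $v$ to $a$. For $e\ni v$ put $y'=\sum_a a_ex_{v,a}$. The axioms give $\sum_ax_{v,a}\equiv1$ and $\E[y_e^2]=\E[y_ey']=\E[y'^2]$, so $y_e\equiv y'$. The function
\[
f=\sum_e y_e-\sum_{v,a}\frac{|a|-b_v}{2}\,x_{v,a}
\]
has integer coefficients, and $2f\equiv\sum_vb_v=1$. Hence $\E[f(f-1)]=-1/4$. $\Box$
\end{proof}

More generally, rank $1$ subsumes the cohomological Weisfeiler-Leman test of \'O Conghaile \cite{OC}. The definition and the proof are in \ref{apxcoh}.

\begin{lemma}\label{coh}
If a pseudo-expectation of level $k$ satisfies all inequalities of rank $1$ and degree $k$, then $G$ and $H$ are cohomologically $k$-equivalent.
\end{lemma}

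\section{A Pair of Non-Isomorphic Graphs}

Lemma \ref{cfi} works because each unknown of the underlying linear system can be read from the image of one vertex. We will encode a system whose unknowns are determinants of linear maps, so that the images of a few vertices reveal nothing about them.

Fix $k\geq1$. Let $m=6k+1$ and $M=3m$. Let $q$ be the least power of $2$ greater than $M$, and let $\F$ be the field with $q$ elements. A polynomial over $\F$ of degree less than $q$ in each variable is identified with the function it defines.

\subsection{Forms in Characteristic Two}

For a finite vector space $W$ over $\F$, let $Z(W)$ be the span of the functions $(a,b)\mapsto g(a)L(b)^2$ on $W\times W$, where $g$ is a form of degree $M-2$ and $L$ is a linear form. For a form $\rho$ of degree $M$ put
\[
Z(W,\rho)=\{z\in Z(W)\mid z(a,a)=\rho(a)\ \forall a\in W\},
\]
and let $K(W)=Z(W,0)$. Each non-empty $Z(W,\rho)$ is a coset of $K(W)$, so its size is a power of $2$. Since squaring is additive, $\dim Z(W)\leq 3M^2/2$ when $\dim W\leq3$.

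Let $U=\F^M$ and $\tau(a)=a_1a_2\cdots a_M$. Write $[\rho]$ for the coefficient of this monomial in a form $\rho$ on $U$. The permanent equals the determinant in characteristic $2$, so for every linear map $h$ of $U$,
\begin{equation}\label{det}
[\tau\circ h]=\det h .
\end{equation}

\begin{lemma}\label{forms}
Let $\rho$ be a form of degree $M$ on $U$.\\
(i) If $W$ is a proper subspace, then $Z(W,\rho)\neq\emptyset$ and the restriction $K(U)\to K(W)$ is onto.\\
(ii) If $[\rho]=0$, then $Z(U,\rho)\neq\emptyset$.\\
(iii) If a function $z:U\times U\to\F$ restricts to a member of $Z(W,\rho)$ for every subspace $W$ of dimension at most $3$, then $[\rho]=0$.
\end{lemma}

\begin{proof}
A monomial of degree $M$ is divisible by the square of a variable unless it is a product of $M$ distinct variables. So in (i) and (ii) we can write $\rho=\sum a_i^2g_i(a)$ in coordinates and take $z(a,b)=\sum b_i^2g_i(a)$. A member of $K(W)$ extends to $U$ by composing both arguments with a projection onto $W$.

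For (iii), the subspaces $\langle a,b,b'\rangle$ show that $z(a,\cdot)$ is additive and that $z(a,cb)=c^2z(a,b)$. Hence $\rho(a)=\sum a_i^2g_i(a)$, where $g_i(a)=z(a,\epsilon_i)$ and $\epsilon_i$ is the $i$-th unit vector. The subspaces $\langle a,\epsilon_j,\epsilon_i\rangle$ show that $g_i$ has degree at most $M-2$ on each line in direction $\epsilon_j$. So $g_i$ is a polynomial of degree at most $M-2$ in each variable. As $M<q$, the equation $\rho=\sum a_i^2g_i$ is an identity of polynomials. Its right side does not contain $a_1\cdots a_M$. $\Box$
\end{proof}

\subsection{The Graphs}

Let $\Gamma=(V,E)$ be a bipartite cubic graph on $N$ vertices in which at least $|X|/12$ edges leave every set $X$ of at most $N/2$ vertices. The Ramanujan graphs of \cite{MSS} have second eigenvalue at most $2\sqrt2$, so they provide such a graph for every $N=6\cdot2^j$. Choose $\gamma_v\in\F^*$ with $\gamma_v\neq1$ for exactly one $v$. The system
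\begin{equation}\label{sys}
\prod_{e\ni v}\delta_e=\gamma_v\qquad(v\in V)
\end{equation}
has no solution $\delta\in(\F^*)^E$, because the left sides have the same product over either side of the bipartition.

Let $U_e$ be a copy of $\F^m$ for each edge, and let $U_v=\bigoplus_{e\ni v}U_e$, identified with $U$. The graph $G$ is built from the disjoint sets $U_e$ and
\begin{align*}
X_v&=U_v\times U_v\times\F,\\
R_v&=\{(w,z)\mid w\in U_v^3,\ z\in Z(\langle w\rangle,\gamma_v\tau)\},
\end{align*}
where $\langle w\rangle$ is the span of the triple $w$, and from the following maps.
\begin{enumerate}
\item For $e\ni v$, the two maps $X_v\to U_e$ sending $(a,b,t)$ to $a_e$ and to $b_e$.
\item For $c\in\F$, the map $(a,b,t)\mapsto(a,b,t+c)$ on $X_v$.
\item For $c,c'\in\F^3$, the map $R_v\to X_v$ sending $(w,z)$ to $(a,b,z(a,b))$, where $a=\sum c_iw_i$ and $b=\sum c'_iw_i$.
\end{enumerate}
Each of the sets is a colour class. For each map $\varphi$ and each $u$ in its domain, join $u$ to $\varphi(u)$ by a path through two new vertices with colours $(\varphi,1)$ and $(\varphi,2)$. The \emph{gadget} of $v$ consists of $X_v$, $R_v$ and the new vertices of their maps. The graph $H$ is built in the same way with every $\gamma_v$ replaced by $1$. Colour-preserving isomorphisms correspond to bijections of the sets that commute with all the maps. By Lemma \ref{forms}(i) both graphs have the same number $n_0$ of vertices, and $n_0\leq c_0N$ with $c_0=q^{O(M^2)}$.

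Given any $n\geq4n_0$, we remove the colours as follows. Add a path $p_0,p_1,\dots,p_L$, where $L$ is the number of colours, and join $p_i$ to the $i$-th colour class for $i\geq1$. Add a hub adjacent to every $p_i$, and attach leaves to the hub until there are $n$ vertices. The hub is the unique vertex of maximum degree, and $p_0$ is its only neighbour of degree $2$. So every isomorphism fixes the path and preserves the former colours. We call the added vertices \emph{markers}.

\begin{lemma}\label{noniso}
$G$ and $H$ are not isomorphic.
\end{lemma}

\begin{proof}
An isomorphism induces bijections $h_e$ of $U_e$, and hence bijections $h_v$ of $U_v$ acting componentwise. By the maps of the first two kinds it acts on $X_v$ as
\begin{equation}\label{mapX}
(a,b,t)\mapsto(h_va,\,h_vb,\,t+\zeta_v(a,b))
\end{equation}
for some function $\zeta_v$. Every triple $w$ occurs in $R_v$. If $(w,z)\mapsto(w',z')$, then the maps of the third kind give $\sum c_iw'_i=h_v(\sum c_iw_i)$ for all $c$. So $h_v$ and the $h_e$ are linear, and for $a,b\in\langle w\rangle$,
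\begin{equation}\label{mapR}
w'=h_vw,\quad z'(h_va,h_vb)=z(a,b)+\zeta_v(a,b).
\end{equation}
Thus $\zeta_v$ restricts to a member of $Z(\langle w\rangle,\rho_v)$, where
\[
\rho_v=\tau\circ h_v-\gamma_v\tau .
\]
Lemma \ref{forms}(iii) and (\ref{det}) give $\det h_v=\gamma_v$. Then $\delta_e=\det h_e$ solves (\ref{sys}), which is impossible. $\Box$
\end{proof}

Conversely, suppose that $h_e\in GL(U_e)$ for the three edges at $v$, and that $\det h_v=\gamma_v$. By Lemma \ref{forms}(ii) the set $Z(U_v,\rho_v)$ is non-empty. For any $\zeta_v$ in it, (\ref{mapX}) and (\ref{mapR}) define an isomorphism between the gadgets of $v$ in $G$ and $H$ that is compatible with the three maps $h_e$.

\section{A Feasible Solution}

Put $d=N/144$. A function of $\delta\in(\F^*)^E$, and possibly of other arguments, has \emph{width} $j$ if it is a sum of functions that each depend on at most $j$ of the $\delta_e$. The next lemma is the construction of Grigoriev \cite{G} and Schoenebeck \cite{S}, written for the group $\F^*$. It is proved in \ref{apxT}.

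\begin{lemma}\label{tseitin}
There is a linear functional $\T$ on the real functions of $\delta$ with the following properties.\\
(i) If $F\subseteq E$ and $|F|\leq2d$, then on functions of $(\delta_e)_{e\in F}$ it is the average over a coset of a subgroup of $(\F^*)^F$. This coset satisfies each equation of (\ref{sys}) whose edges lie in $F$.\\
(ii) $\T[\phi^2]\geq0$ for every $\phi$ of width $d$.
\end{lemma}

A \emph{configuration} is a pair $(\delta,\theta)$, where $\theta$ consists of a matrix $g_e\in SL(U_e)$ for each edge and an element $s_v\in K(U_v)$ for each vertex. It determines
\[
h_e=\mathrm{diag}(\delta_e,1,\dots,1)\,g_e .
\]
If the equation of $v$ holds, it also determines $\zeta_v=\zeta_v^0(h_v)+s_v$, where $\zeta_v^0(h_v)$ is a member of $Z(U_v,\rho_v)$ chosen in advance. We obtain a partial map from $G$ to $H$. It fixes the markers, equals $h_e$ on $U_e$, and is given by (\ref{mapX}) and (\ref{mapR}) on each gadget whose equation holds. It is undefined on the other gadgets.

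Interpret $x_{ij}$ as the indicator that this map sends $i$ to $j$. Each variable then depends on $(\delta_e,g_e)$ for at most three edges and on at most one $s_v$. For a function $\phi$ of the configuration define
\[
\E[\phi]=\mathop{\mathrm{avg}}_\theta\ \T[\phi(\cdot,\theta)].
\]

\begin{lemma}\label{pseudo}
$\E$ is a pseudo-expectation of level $\lfloor d/3\rfloor$.
\end{lemma}

\begin{proof}
A polynomial of degree $j$ has width $3j$, so positivity follows from Lemma \ref{tseitin}(ii). As a function, each axiom involves at most two gadgets, and it vanishes when their equations hold. Its product with a monomial, of total degree at most $2d/3$, involves at most $2d$ edges, counting those of these gadgets. By Lemma \ref{tseitin}(i), $\T$ gives this product the value $0$ for every $\theta$. $\Box$
\end{proof}

\subsection{Conditioning}

Call the members of $V\cup E$ \emph{sites}. A set $S$ of sites is \emph{admissible} if it contains the three edges of each of its vertices and $|S|\leq d-3k$. A \emph{state} $\alpha$ on $S$ is a choice of $(\delta_e,g_e)$ for $e\in S$ and of $s_v$ for $v\in S$ whose indicator satisfies $\E[1_\alpha]>0$. Put $\E_\alpha[\phi]=\E[1_\alpha\phi]/\E[1_\alpha]$.

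When working with $\E_\alpha$ we regard the coordinates in $S$ as frozen. Then $\E_\alpha$ is the average, over the free coordinates of $\theta$, of the functional $\T_\alpha$ obtained by conditioning $\T$ on the frozen $\delta_e$. Lemma \ref{tseitin} has three consequences.
\begin{enumerate}
\item[(a)] $\T_\alpha[\phi^2]\geq0$ for $\phi$ of width $3k$.
\item[(b)] On any set of at most $6k$ free coordinates, $\T_\alpha$ is the average over a coset, whose size divides $(q-1)^{6k}$. The coset satisfies the equations that involve only these and the frozen coordinates.
\item[(c)] If $S'\supseteq S$ is admissible, then on functions of width $6k$ the functional $\E_\alpha$ is a convex combination, with positive weights, of the $\E_{\alpha'}$ for the states $\alpha'$ on $S'$ that extend $\alpha$.
\end{enumerate}
In (c), extensions with $\E[1_{\alpha'}]=0$ contribute nothing, because $\E$ is a true expectation on functions involving at most $2d$ of the $\delta_e$.

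By (a), $\|\phi\|^2=\E_\alpha[\phi^2]$ defines a seminorm on functions of width $3k$. We now write $\phi\equiv\psi$ for $\|\phi-\psi\|=0$. For a site $p\notin S$ let $A_p$ average over the coordinate $g_p$ or $s_p$. The $A_p$ preserve width, and they are commuting self-adjoint projections for the form $\E_\alpha[\phi\psi]$. Let
\[
D=|GL_m(\F)|^{6k}\,q^{3kM^2}.
\]

\begin{lemma}\label{influence}
(i) Every real polynomial $f$ of degree at most $k$ satisfies
\[
\sum_{p\notin S}\|f-A_pf\|^2\leq4k\,\|f-\E_\alpha[f]\|^2 .
\]
(ii) If $t,t'$ are monomials of degree at most $k$ and $p\notin S$, then $D\,\E_\alpha[t(t'-A_pt')]\in\Z$.
\end{lemma}

\begin{proof}
(i) We may assume $\E_\alpha[f]=0$. For a set $P$ of free sites let $f_P$ be obtained by applying $1-A_p$ for $p\in P$ and $A_p$ for all other free sites. The $f_P$ are orthogonal and add up to $f$. A monomial depends on at most $4k$ coordinates of $\theta$, so $f_P=0$ when $|P|>4k$. The left side equals $\sum_P|P|\,\|f_P\|^2\leq 4k\|f\|^2$.

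(ii) By (b), $\E_\alpha[tt']$ is the probability of an event. So is $\E_\alpha[t\,A_pt']$, where $t'$ now reads an independent copy of $g_p$ or $s_p$. The event depends on three independent data:
\begin{itemize}
\item at most $6k$ of the $\delta_e$, uniform on a coset;
\item at most $6k$ independent uniform members of $SL_m(\F)$;
\item the restrictions of the $s_v$ to at most $2k$ subspaces of dimension at most $3$, which are jointly uniform on a vector space of dimension at most $3kM^2$.
\end{itemize}
So the event lies in a uniform probability space whose size divides $D$. $\Box$
\end{proof}

The next lemma excludes the situation of Lemma \ref{cfi}, in which an integer polynomial was equivalent to $1/2$.

\begin{lemma}\label{integer}
Let $f\in\Z[x]$ have degree at most $k$, and suppose that $f\equiv A_pf$ for all $p\notin S$. Then $f\equiv c$ for an integer $c$.
\end{lemma}

\begin{proof}
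Consider a monomial $t$ of degree at most $k$. Each vertex $i$ of $G$ is described using at most three vectors, a path vertex having the same vectors as the start of its path. Let $W_v\subseteq U_v$ be the span of the vectors of those $i$ in the gadget of $v$ for which some $x_{ij}$ divides $t$. Let $W_e\subseteq U_e$ be the span of the $U_e$-components of all the vectors that occur in this way in $t$, including those of vertices $i\in U_e$. All these spaces have dimension at most $3k$.

For $v\notin S$ choose a uniform member of $Z(W_v,\rho_v)$, independently, and use it in place of $\zeta_v$ in (\ref{mapX}) and (\ref{mapR}). By Lemma \ref{forms}(i) this makes sense whether or not the equation of $v$ holds. Let $\bar t$ be the probability that $t=1$. It has values in $\Z[1/2]$ and is a function of the restrictions $h_e|_{W_e}$ only.

If the equation of $v$ holds and $s_v$ is uniform, then the restriction of $\zeta_v$ is uniform in $Z(W_v,\rho_v)$, again by Lemma \ref{forms}(i). So the average of $t$ over all free $s_v$ equals $\bar t$ whenever the equations of the gadgets of $t$ hold. By (b) this average is equivalent to $\bar t$. Define $\bar f$ by linearity. The hypothesis implies that $f$ is equivalent to its image under any product of the $A_p$. Hence $f\equiv\bar f$, and $f$ is also equivalent to the average of $\bar f$ over all free $g_e$.

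Now we use that determinants are hidden. If $W$ is a proper subspace of $U_e$ and $g_e$ is uniform, then $h_e|_W$ is a uniform injective linear map, \emph{whatever $\delta_e$ is}. So the average of $\bar f$ over the $g_e$ is a constant $c$, and $f\equiv\bar f\equiv c$.

A product $\bar t\,\bar t'$ depends only on restrictions to subspaces of dimension at most $6k<m$. So the average of $(\bar f-c)^2$ over the $g_e$ is also independent of $\delta$. It therefore equals $\|\bar f-c\|^2=0$. Thus $\bar f=c$ identically, and $c\in\Z[1/2]$.

On the other hand, $0=\|f-c\|^2$ is the average over $\theta$ of the non-negative numbers $\T_\alpha[(f(\cdot,\theta)-c)^2]$, so each of them is zero. Fix any $\theta$. By Cauchy-Schwarz, $c=\T_\alpha[f(\cdot,\theta)]$. Applying (b) to each monomial gives $(q-1)^{6k}c\in\Z$. Since $q-1$ is odd, $c$ is an integer. $\Box$
\end{proof}

\section{Insufficiency of Inequalities of Small Rank}

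We will show that $\E$ satisfies (\ref{rank}). If the variance of $(f_1,\dots,f_r)$ is large, then (\ref{rank}) follows by rounding the mean. If it is small, then we can turn some of the $f_i$ into integer constants by conditioning on a bounded number of sites for each. Let $J=4kD^2$.

\begin{lemma}\label{induction}
Let $\alpha$ be a state on $S$, and let $|S|+Jr\leq d-3k$. Then $\E_\alpha$ satisfies every inequality of rank $r$ and degree $k$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. By adding $\varepsilon\sum y_i^2$ to $Q(y)$ and letting $\varepsilon\to0$, we may assume that the quadratic part of $Q$ is positive definite. Write it as $|y|^2$. Let $f=(f_1,\dots,f_r)$, $\mu=\E_\alpha[f]$ and $\nu=\E_\alpha[|f-\mu|^2]$. Then
\[
\E_\alpha[Q(f)]=Q(\mu)+\nu .
\]

For $j=1,\dots,r$ let $\xi_j$ be a shortest vector of $\Z^r$ outside the real span $L_{j-1}$ of $\xi_1,\dots,\xi_{j-1}$. Put $\lambda_j=|\xi_j|$, $\lambda_0=0$ and $\Delta_j=\lambda_j^2-\lambda_{j-1}^2\geq0$. Express $\mu$ in the basis $\xi_1,\dots,\xi_r$ and round each coordinate independently to an adjacent integer, preserving its mean. This gives a random point of $\Z^r$ with mean $\mu$ and variance at most $\frac14\sum\lambda_j^2$. Since $Q\geq0$ there, $Q(\mu)+\frac14\sum\lambda_j^2\geq0$. So we are done unless
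\begin{equation}\label{small}
4\nu<\sum_j\lambda_j^2=\sum_j\Delta_j\,(r-j+1).
\end{equation}

Let $P_j$ be the set of sites $p\notin S$ for which
\[
\E_\alpha[t\,(f-A_pf)]\notin L_{j-1}
\]
for some monomial $t$ of degree at most $k$. Then $P_1\supseteq\dots\supseteq P_r$. By Lemma \ref{influence}(ii), $D$ times the displayed vector is integral, so the vector has length at least $\lambda_j/D$. Since $\|t\|\leq1$, Cauchy-Schwarz gives
\[
I_p:=\E_\alpha[|f-A_pf|^2]\geq\lambda_j^2/D^2\qquad(p\in P_j).
\]
Apply this with the largest such $j$ for each $p$, and apply Lemma \ref{influence}(i) to the coordinates of $f$ in an orthonormal basis. We get
\[
\sum_j\Delta_j|P_j|\leq D^2\sum_{p\notin S}I_p\leq4kD^2\nu .
\]
Comparing with (\ref{small}), there is a $j$ with $|P_j|<kD^2(r-j+1)$.

Let $S'$ consist of $S$, $P_j$ and the edges at the vertices in $P_j$. Then $|S'|\leq|S|+J(r-j+1)$. So $S'$ is admissible and $|S'|+J(j-1)\leq d-3k$.

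After a unimodular change of coordinates we may assume that $L_{j-1}$ is given by $y_j=\dots=y_r=0$. Let $i\geq j$ and $p\notin S'$. Then $f_i-A_pf_i$ is orthogonal to every monomial of degree at most $k$, and hence
\[
\|f_i-A_pf_i\|^2=\E_\alpha[f_i(f_i-A_pf_i)]=0 .
\]
By (a) and (c) this norm is also zero for every state $\alpha'$ on $S'$ that extends $\alpha$. Lemma \ref{integer} gives integers $c_j,\dots,c_r$ with $f_i\equiv c_i$ under $\E_{\alpha'}$. By Cauchy-Schwarz,
\[
\E_{\alpha'}[Q(f)]=\E_{\alpha'}[Q(f_1,\dots,f_{j-1},c_j,\dots,c_r)].
\]
The right side comes from an inequality of rank $j-1$, so it is non-negative by induction. Now (c) gives $\E_\alpha[Q(f)]\geq0$. $\Box$
\end{proof}

A \emph{literal} is a polynomial $x_{ij}$ or $1-x_{ij}$.

\begin{theorem}\label{main}
For every $k\geq1$ there is a constant $C_k=2^{O(k^3\log(k+1))}$ with the following property. Let $n\geq C_k$ and $\ell=\lfloor n/C_k\rfloor$. There are non-isomorphic graphs on $n$ vertices with a pseudo-expectation $\E$ of level $\ell+k$ that satisfies all inequalities of rank $\ell$ and degree $k$. Moreover,
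\[
\E[\pi\cdot Q(f_1,\dots,f_\ell)]\geq0
\]
for each such inequality and each product $\pi$ of at most $\ell$ literals.
\end{theorem}

\begin{proof}
Let $C_k=2304\,c_0J$, and choose $N=6\cdot2^j$ with $288J\ell\leq N<576J\ell$. Then $n\geq4n_0$ and
\[
d\geq2J\ell\geq(J+4)\ell+3k .
\]
The graphs are not isomorphic by Lemma \ref{noniso}, and $\E$ has level $\ell+k$ by Lemma \ref{pseudo}. The function $\pi$ is $0/1$-valued and depends only on the coordinates of an admissible set $S$ with $|S|\leq4\ell$. By (c), $\E[\pi\,Q(f)]$ is a non-negative combination of the numbers $\E_\alpha[Q(f)]$ for states $\alpha$ on $S$. These are non-negative by Lemma \ref{induction}. $\Box$
\end{proof}

The case $k=1$ answers the questions of the introduction.

\begin{corollary}
For every $n\geq C_1$ there are non-isomorphic graphs on $n$ vertices and a positive semidefinite point in the affine plane of $\B$ that vanishes on the forbidden entries and satisfies every instance of (\ref{gen}). This point lies outside $\B$, and every facet that it violates has rank greater than $n/C_1$.
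\end{corollary}

Before the markers are added, our graphs have colour classes of bounded size. By Observation \ref{complete}, the linear bound on the rank is optimal for such graphs up to a constant factor.

Consider finally a branch-and-cut proof of non-isomorphism. Each inner node branches on $x_{ij}=0$ or $x_{ij}=1$. At each leaf, no pseudo-expectation of level $k$ agrees with the branching decisions and satisfies all inequalities of rank $\ell$ and degree $k$. We charge nothing for separating these inequalities.

\begin{corollary}
For the graphs of Theorem \ref{main}, every such proof has at least $2^{\lfloor n/C_k\rfloor}$ leaves.
\end{corollary}

\begin{proof}
Let $\pi$ be a product of $j\leq\ell$ literals with $\E[\pi]>0$. By the theorem, $\E^\pi[f]=\E[\pi f]/\E[\pi]$ is a pseudo-expectation of level $k$ that satisfies all the inequalities. We claim that a node whose decisions agree with $\E^\pi$ has at least $2^{\ell-j}$ leaves below it.

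Use induction on the height of the node, and assume $j<\ell$. The node is not a leaf, so it branches on some variable $x$. If $\E^\pi[x]\in\{0,1\}$, then $\E^\pi$ agrees with one child. Otherwise $\E^\pi$ is a proper convex combination of $\E^{\pi x}$ and $\E^{\pi(1-x)}$. Both keep the earlier decisions, since all variables have values in $[0,1]$. So each child has at least $2^{\ell-j-1}$ leaves below it. This proves the claim, and we apply it to the root with $\pi=1$. $\Box$
\end{proof}

For any fixed $\varepsilon>0$, Theorem \ref{main} allows degree $(\log n)^{1/3-\varepsilon}$ together with rank and level $n^{1-o(1)}$. We do not know whether some polylogarithmic degree decides isomorphism.

\subsection{Previously Known Lower Bounds}

Cai, F\"urer and Immerman \cite{CFI} proved the lower bound for the Weisfeiler-Leman test. Linear lower bounds for the Lasserre hierarchy, also based on parity equations, are due to O'Donnell, Wright, Wu and Zhou \cite{OWWZ} and to Snook, Schoenebeck and Codenotti \cite{SSC}. Lemma \ref{cfi} shows why parity gadgets do not survive (\ref{gen}). Berkholz and Grohe \cite{BG} and Lichter and Pago \cite{LP} gave lower bounds for relaxations that solve linear equations over $\Z$. Aurora and Tiwary \cite{AT} proved hardness of separation and extension complexity bounds for subfamilies of (\ref{gen}), which concern the cost of using the inequalities and not their strength.

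The closest result is that of Gkantzounis \cite{Gk}, who showed that cohomological $k$-equivalence does not decide isomorphism for any fixed $k$. By Lemma \ref{coh}, that statement follows from the rank $1$ case of Theorem \ref{main}. Cohomological equivalence supplies integer solutions of linear equations, whereas (\ref{rank}) needs one positive semidefinite solution that meets infinitely many metric conditions. To our knowledge Theorem \ref{main} is new even for rank $1$ and degree $1$.

Two ideas in the proof are borrowed, besides Lemma \ref{tseitin}. Obtaining integrality from two solutions with coprime denominators, as in Lemma \ref{integer}, goes back to \cite{BG}. Bounding the number of relevant coordinates by comparing total and individual influences is the argument of Nisan and Szegedy \cite{NS}. Lemma \ref{induction} applies it along the successive minima of a lattice.

\appendix

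\section{Proof of Lemma \ref{coh}}\label{apxcoh}

Two graphs are cohomologically $k$-equivalent \cite{OC} if there is a non-empty family ${\cal S}$ of partial isomorphisms of size at most $k$, closed under restriction, with two properties.
\begin{enumerate}
\item For each $s\in{\cal S}$ with $|s|<k$ there is a bijection $\sigma$ such that $s\cup\{(i,\sigma(i))\}\in{\cal S}$ for all $i$.
\item For each $s\in{\cal S}$ there are integer weights on ${\cal S}$ that equal $1$ on $s$ and $0$ on the other maps with its domain, such that the weight of any map is the total weight of its extensions to any larger domain of size at most $k$. The same holds for the family of inverses.
\end{enumerate}

\begin{proof}
Let $x_s=\prod_{(i,j)\in s}x_{ij}$, and let $u_s$ be its class modulo $\equiv$, with inner product $\E[fg]$. Put $\omega=u_\emptyset$ and ${\cal S}=\{s\mid |s|\leq k,\ u_s\neq0\}$. By the axioms, ${\cal S}$ consists of partial isomorphisms, and $u_s$ is the orthogonal sum of the vectors of its extensions to any larger domain of size at most $k$. So ${\cal S}$ is closed under restriction. For $s\in{\cal S}$ with $|s|<k$, the matrix $\E[x_sx_{ij}]/\E[x_s]$ is doubly stochastic. Its support contains a permutation, which gives the first property.

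Let $\Lambda$ be the group generated by the $u_s$. It is finitely generated and torsion-free. The inequalities say that $u\cdot u\geq u\cdot\omega$ for all $u\in\Lambda$. Fix a domain, and suppose that a real combination $u=\sum c_su_s$ over the maps in ${\cal S}$ with this domain lies in $\Lambda$. Subtracting integer parts, assume $0\leq c_s<1$. Then
\[
0\leq u\cdot u-u\cdot\omega=\sum c_s(c_s-1)\,u_s\cdot u_s
\]
forces all $c_s=0$. So these $u_s$ form a basis of a direct summand of $\Lambda$. Hence some homomorphism $\Lambda\to\Z$ is $1$ on any chosen one of them and $0$ on the rest. Its values are the required weights. The argument for inverses is symmetric. $\Box$
\end{proof}

\section{Proof of Lemma \ref{tseitin}}\label{apxT}

\begin{proof}
A character of $(\F^*)^E$ is a tuple $\chi=(\chi_e)$ of complex characters of $\F^*$. Let $|\chi|$ be the number of its non-trivial entries. For a tuple $\psi=(\psi_v)_{v\in V}$ define $\partial\psi$ by $(\partial\psi)_{uv}=\psi_u\psi_v$. By expansion,
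\[
|\psi|\leq N/2\quad\Longrightarrow\quad|\psi|\leq12\,|\partial\psi| .
\]
Call $\chi$ \emph{derived} if $\chi=\partial\psi$ with $|\psi|\leq N/6$. By the implication, $\psi$ is then unique. Put $\T[\chi]=\prod_v\psi_v(\gamma_v)$ for derived $\chi$, put $\T[\chi]=0$ otherwise, and extend linearly. As $\T$ commutes with conjugation, it is real on real functions.

Suppose that $\chi=\partial\psi$ and $\chi'=\partial\psi'$ are derived and $|\chi\chi'|\leq2d$. Then $|\psi\psi'|\leq N/3$, and so $|\psi\psi'|\leq24d=N/6$. Thus $\chi\chi'$ is derived and $\T[\chi\chi']=\T[\chi]\T[\chi']$.

(i) It follows that the derived characters supported in $F$ form a group on which $\T$ is a character. The points of $(\F^*)^F$ at which each of them takes the value $\T[\chi]$ therefore form a non-empty coset. The average over this coset agrees with $\T$ on every character supported in $F$. Tuples $\psi$ supported at a single vertex show that the coset satisfies the stated equations.

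(ii) Among characters with $|\chi|\leq d$, call $\chi$ and $\chi'$ equivalent if $\chi\overline{\chi'}$ is derived. By the above this is an equivalence relation. Choose a representative $\chi_\kappa$ in each class $\kappa$. For a real function $\phi=\sum\hat\phi(\chi)\chi$ of width $d$, multiplicativity gives
\[
\T[\phi^2]=\sum_\kappa\Big|\sum_{\chi\in\kappa}\hat\phi(\chi)\,\T[\chi\overline{\chi_\kappa}]\Big|^2\geq0 .\quad\Box
\]
\end{proof}

\end{document}
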